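\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\head}[1]{\par\vspace{5pt}\noindent\textbf{#1}}

\title{Posterior Sampling for Competitive RL:\\ A Short Proof of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
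\maketitle

\begin{abstract}
This paper gives a short proof of the regret guarantees of Qiu et al.\ (2023) for model-based posterior sampling in zero-sum Markov games. A single lemma, proved from two estimates on the normalizing constant of the posterior, covers self-play and adversarial learning, full and partial observation, and arbitrary priors. We keep the original algorithms and tuning, and obtain bounds with a smaller leading term and an explicit burn-in term. The published bounds, with their constants $12$ and $4$, follow whenever the burn-in is non-dominating. The original proof uses this condition in its last step, although the theorems omit it, and we show by example that they are false without it.
\end{abstract}

\section{Introduction}

In competitive reinforcement learning (RL), two players with opposite goals learn by acting in an unknown environment, usually modeled as a zero-sum Markov game (MG) \citep{shapley}. Posterior sampling explores such a game by drawing a plausible model and playing as though it were correct. \citet{qiu} design algorithms of this kind for general model classes, with or without access to the state. For $T$ episodes of horizon $H$, their main theorems state the expected regret bounds
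\begin{equation}\label{eq:published}
12\sqrt{dHT(\omega_p+\omega_q)}\quad\text{(self-play)},\qquad
4\sqrt{dHT\omega_p}\quad\text{(adversarial)}.
\end{equation}
Here $d$ is a generalized eluder coefficient (GEC), and $\omega_p,\omega_q$ measure the mass that two priors place near the true model.

Their analysis passes through the relative entropy between posterior and prior. The Gibbs variational principle is used once to introduce this quantity and again to remove it. The argument rests on five supporting lemmas, and the regret calculation is carried out for each of five sampling steps. This leads to the following question:
\begin{center}
\emph{Can all of these guarantees be read directly from the formula for the posterior?}
\end{center}
There are two obstacles. The sampled model depends on the data on which its error is measured. Moreover, the prior is only assumed to charge KL neighborhoods of the truth, and these control the lower tail of the log-likelihood ratio only in mean. Both obstacles disappear if we multiply the exponentiated error by the posterior's normalizing constant before taking expectations.

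\head{Contributions.}
\textbf{(1)} We prove one lemma that bounds the regret of all five sampling steps. Its proof involves no relative entropy on the model class, no optimization over distributions, and no Bellman recursion.
\textbf{(2)} Under the original hypotheses, we deduce the bounds $2\sqrt{2dT(\omega_p+\omega_q)}+4B$ and $\sqrt{dT\omega_p}+B$, where $B$ is the burn-in term of the GEC. These imply \eqref{eq:published} in every case where the final step of the original proof is valid.
\textbf{(3)} Separately from the proof, we examine that step, which absorbs $B$ into the leading term. We show that \eqref{eq:published} is false without a condition on $B$. It is true if the GEC is taken over sequences of all lengths and $d,\omega_p,\omega_q\ge1$.

\head{Related Works.}
The algorithms and definitions studied here are those of \citet{qiu}. The optimistic posterior comes from \citet{zhang22} and was developed for RL by \citet{dann} and \citet{agarwal}. The GEC is due to \citet{zhong}, whose single-agent analysis \citet{qiu} extend. Self-play with an exploiter appears in \citet{jin} and \citet{huang}, and \citet{xiong} combine it with posterior sampling.

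Our tools come from the study of tempered posteriors. Treating the numerator and denominator of a square-root-likelihood posterior separately goes back to \citet{walker}; see \citet{zhang06} and \citet{bpy} for rates. The change of measure for a single posterior draw is that of disintegrated PAC-Bayes bounds \citep{catoni,blanchard}. The Hellinger moment identity and the restriction of the prior to a KL neighborhood are also used by \citet{qiu}.

The closest argument is that of \citet{li}, who prove high-probability bounds for contextual bandits. They too substitute the posterior density into an exponential moment so that the optimism term cancels. They then control numerator and denominator jointly, using sub-Gaussian noise and sup-norm neighborhoods, which are not assumed here. We instead keep the normalizing constant as a factor, as they do for a different algorithm with cumulative optimism, and need only the mean of its logarithm.

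\head{Notations.}
We write $D_{\mathrm{He}}^2(P,Q)=1-\int\sqrt{\mathrm dP\,\mathrm dQ}$ for the squared Hellinger distance.\footnote{The formula in \citet{qiu} agrees with this one for equivalent laws and is never larger. Their GEC inequalities therefore imply the ones used here.} We use three textbook facts about the KL divergence: the chain rule, monotonicity under taking marginals, and Pinsker's inequality $\sup_A|P(A)-Q(A)|\le\sqrt{\KL(P\|Q)/2}$.

\section{Problem Setup}

We recall the setting of \citet{qiu}.

\head{Fully Observable Markov Game.}
A fully observable MG (FOMG) starts at a fixed state $s_1$. At step $h\in[H]$ the players choose actions $a_h,b_h$ using Markov policies $\pi,\nu$. The reward is $r_h(s_h,a_h,b_h)\in[0,1]$, and the next state has law $\PP_h(\cdot\mid s_h,a_h,b_h)$.

\head{Partially Observable Markov Game.}
In a partially observable MG (POMG), the state is hidden and emits an observation $o_h$. The reward is $r_h(o_h,a_h,b_h)\in[0,1]$, and policies may use all past observations and actions. Under $\sigma=(\pi,\nu)$, the history $\tau_h=(o_i,a_i,b_i)_{i\le h}$ has density $\Pb_h^\sigma(\tau_h)=\Pb_h(\tau_h)\sigma(\tau_h)$. Here $\sigma(\tau_h)$ is the product of the action probabilities, and $\Pb_h$ depends only on the environment.

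\head{Function Approximation and Value Functions.}
The rewards are known. Each model $f$ in a class $\cF$ specifies the dynamics, and hence $\PP_{f,h}$ or $\Pb_{f,h}$. Let $V_f^{\pi,\nu}\in[0,H]$ be the expected total reward under $f$, and put
\[
V_f^{\pi,*}=\min_\nu V_f^{\pi,\nu},\qquad
V_f^{*,\nu}=\max_\pi V_f^{\pi,\nu},\qquad
V_f^*=\max_\pi V_f^{\pi,*}=\min_\nu V_f^{*,\nu}.
\]
As in the original work, Nash equilibria (NE) and best responses are taken to exist, and all functions and selections are taken to be measurable.

\begin{assumption}[Realizability]
The environment is a model $f^*\in\cF$.
\end{assumption}

\head{Data and Posterior.}
In episode $t$ a policy pair $\sigma^t$ is chosen. To \emph{execute} it means to run it up to step $h$, independently for each $h\in[H]$. This is the sampling scheme assumed in the analysis of \citet{qiu}. With their choice $\eta=1/2$, the $h$-th run gives
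\[
L_h^t(f)=\tfrac12\log\PP_{f,h}(s_{h+1}^t\mid s_h^t,a_h^t,b_h^t)\quad\text{(FOMG)},\qquad
L_h^t(f)=\tfrac12\log\Pb_{f,h}(\tau_h^t)\quad\text{(POMG)}.
\]
For a prior $p$ and a bounded function $u$ on $\cF$, let $\Post_t(p,u)$ be the distribution proportional to
\[
\exp\Big[u(f)+\sum_{\iota<t}\sum_{h=1}^H L_h^\iota(f)\Big]\,p(\mathrm df).
\]
The \emph{training error} of $f$ is $\cE_t(f)=\sum_{\iota<t}\sum_{h=1}^H\ell_h(f,\sigma^\iota)$, where
\[
\ell_h(f,\sigma)=
\begin{cases}
\EE_{f^*,\sigma}\,D_{\mathrm{He}}^2\big(\PP_{f,h}(\cdot\mid s_h,a_h,b_h),\PP_{f^*,h}(\cdot\mid s_h,a_h,b_h)\big)&\text{(FOMG)},\\[2pt]
D_{\mathrm{He}}^2(\Pb_{f,h}^\sigma,\Pb_{f^*,h}^\sigma)&\text{(POMG)}.
\end{cases}
\]

\head{Self-Play and Adversarial Learning.}
In self-play the learner outputs both $\pi^t$ and $\nu^t$. In the adversarial setting an opponent chooses $\nu^t$. The respective regrets are
\[
\Reg^{\mathrm{sp}}(T)=\sum_{t=1}^T\big(V_{f^*}^{*,\nu^t}-V_{f^*}^{\pi^t,*}\big),\qquad
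\Reg^{\mathrm{adv}}(T)=\sum_{t=1}^T\big(V_{f^*}^*-V_{f^*}^{\pi^t,\nu^t}\big).
\]

\section{Posterior Sampling for the Self-Play Setting}

The self-play method consists of two algorithms, each run on its own data. Each has a main player, with prior $p^0$, and an exploiter, with prior $q^0$.

\begin{algo}[Max-Player]\label{alg:max}
For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Draw $\overline f^t\sim\Post_t(p^0,\gamma_1V_f^*)$. Let $\pi^t$ be the max-player's NE policy under $\overline f^t$.
\item Draw $\underline f^t\sim\Post_t(q^0,-\gamma_2V_f^{\pi^t,*})$. Let $\underline\nu^t$ be a best response to $\pi^t$ under $\underline f^t$.
\item Execute $\sigma^t=(\pi^t,\underline\nu^t)$ and output $\pi^t$.
\end{enumerate}
\end{algo}

\begin{algo}[Min-Player]\label{alg:min}
For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Draw $\overline f^t\sim\Post_t(p^0,-\gamma_1V_f^*)$. Let $\nu^t$ be the min-player's NE policy under $\overline f^t$.
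\item Draw $\underline f^t\sim\Post_t(q^0,\gamma_2V_f^{*,\nu^t})$. Let $\underline\pi^t$ be a best response to $\nu^t$ under $\underline f^t$.
\item Execute $\sigma^t=(\underline\pi^t,\nu^t)$ and output $\nu^t$.
\end{enumerate}
\end{algo}

\subsection{Regret Analysis for the Self-Play Setting}

We state the GEC condition with its burn-in as a parameter.

\begin{definition}[Self-Play GEC]\label{def:sp}
Call $(\rho,\sigma)$ admissible if, for some $f,g\in\cF$ with $\rho\in\{f,g\}$, the pair $\sigma$ consists of one player's NE policy under $f$ and a best response to it under $g$. The self-play GEC condition holds with $d>0$ and $B\ge0$ if every sequence of $T$ admissible pairs satisfies
\begin{equation}\label{eq:gec}
\Big|\sum_{t=1}^T\big(V_{\rho^t}^{\sigma^t}-V_{f^*}^{\sigma^t}\big)\Big|
\le\Big[d\sum_{t=1}^T\cE_t(\rho^t)\Big]^{1/2}+B.
\end{equation}
\end{definition}

The coefficient $d_{\mathrm{GEC}}$ of \citet{qiu} is the least $d$ for which this holds with
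\begin{equation}\label{eq:burn}
B=2H\sqrt{dHT}+\epsilon HT,\qquad\epsilon=1/\sqrt{HT}.
\end{equation}

\begin{definition}[Prior around the True Model]\label{def:omega}
Let $\cF(\varepsilon)$ be the set of $f$ such that
$\KL(\PP_{f^*,h}(\cdot\mid s,a,b)\|\PP_{f,h}(\cdot\mid s,a,b))\le\varepsilon^2$ for all $h,s,a,b$ (FOMG), or
$\KL(\Pb_{f^*,H}^\sigma\|\Pb_{f,H}^\sigma)\le\varepsilon^2$ for all $\sigma$ (POMG). Define
\[
\omega(\beta,p)=\inf_{\varepsilon>0}\{\beta\varepsilon-\log p(\cF(\varepsilon))\},\qquad
\omega_p=\omega(4HT,p^0),\qquad\omega_q=\omega(4HT,q^0).
\]
\end{definition}

We call the burn-in \emph{non-dominating} if
\begin{equation}\label{eq:nd}
B\le3\sqrt{dHT\,\overline\omega},
\end{equation}
where $\overline\omega=(\omega_p+\omega_q)/2$ in self-play and $\overline\omega=\omega_p$ in the adversarial setting. The self-play regret is the sum of
\[
\Reg_1^{\mathrm{sp}}(T)=\sum_{t=1}^T\big(V_{f^*}^*-V_{f^*}^{\pi^t,*}\big)
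\quad\text{and}\quad
\Reg_2^{\mathrm{sp}}(T)=\sum_{t=1}^T\big(V_{f^*}^{*,\nu^t}-V_{f^*}^*\big).
\]

\begin{proposition}\label{prop:sp}
Suppose that a FOMG or POMG satisfies the self-play GEC condition with $(d,B)$. Let $\gamma_1=2\sqrt{\omega_pT/d}$, $\gamma_2=2\sqrt{\omega_qT/d}$, and $T\ge4H^2\max\{\omega_p,\omega_q\}/d$. Then, for $i=1,2$, Algorithm $i$ satisfies
\[
\EE[\Reg_i^{\mathrm{sp}}(T)]\le\sqrt{2dT(\omega_p+\omega_q)}+2B.
\]
If the burn-in is non-dominating, this is at most $6\sqrt{dHT(\omega_p+\omega_q)}$.
\end{proposition}

\begin{theorem}\label{thm:sp}
In the setting of Proposition \ref{prop:sp}, Algorithms \ref{alg:max} and \ref{alg:min} together satisfy
\[
\EE[\Reg^{\mathrm{sp}}(T)]\le2\sqrt{2dT(\omega_p+\omega_q)}+4B.
\]
If the burn-in is non-dominating, this is at most $12\sqrt{dHT(\omega_p+\omega_q)}$.
\end{theorem}

The original statements also assume $T\ge d/H$, which we do not need.

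\section{Posterior Sampling for the Adversarial Setting}

Here the opponent replaces the exploiter. Her policy may depend on the past and on $\pi^t$, and the learner is not told what it is.

\begin{algo}[Adversarial Opponent]\label{alg:adv}
For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Draw $f^t\sim\Post_t(p^0,\gamma V_f^*)$. Let $\pi^t$ be the max-player's NE policy under $f^t$.
\item The opponent chooses $\nu^t$, and $\sigma^t=(\pi^t,\nu^t)$ is executed.
\end{enumerate}
\end{algo}

\subsection{Regret Analysis for the Adversarial Setting}

\begin{definition}[Adversarial GEC]\label{def:adv}
Now call $(\rho,(\pi,\nu))$ admissible if $\pi$ is the max-player's NE policy under $\rho\in\cF$, with $\nu$ arbitrary. The adversarial GEC condition holds with $(d,B)$ if every sequence of $T$ such pairs satisfies \eqref{eq:gec} without the absolute value.
\end{definition}

The original coefficient again corresponds to the choice \eqref{eq:burn}.

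\begin{theorem}\label{thm:adv}
Suppose that a FOMG or POMG satisfies the adversarial GEC condition with $(d,B)$. Let $\gamma=2\sqrt{\omega_pT/d}$ and $T\ge4H^2\omega_p/d$. Then Algorithm \ref{alg:adv} satisfies
\[
\EE[\Reg^{\mathrm{adv}}(T)]\le\sqrt{dT\omega_p}+B.
\]
If the burn-in is non-dominating, this is at most $4\sqrt{dHT\omega_p}$.
\end{theorem}

\section{Theoretical Analysis}

We first relate our statements to the published ones, and then prove them in full.

\head{Discussion of the Burn-in.}
Each regret calculation of \citet{qiu} ends with an inequality of the form
\[
\omega T/\gamma+\gamma dH/4+B\le4\sqrt{dHT\omega},\qquad\omega\in\{\omega_p,\omega_q\}.
\]
The first two terms sum to at least $\sqrt{dHT\omega}$, so these inequalities imply \eqref{eq:nd}. Thus \eqref{eq:nd} asks for nothing beyond what their proof uses. Our bound $\sqrt{dT\omega}+B$ for each sampling step is also never larger than the left side above.

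When $d,\overline\omega\ge1$, we obtain \eqref{eq:nd}, and hence \eqref{eq:published}, in each of the following cases:
\begin{itemize}\itemsep0pt
\item The burn-in is $2\sqrt{dHT}+\epsilon HT$, as in the definition of the GEC by \citet{zhong}.
\item The inequality of \citet{qiu} is required for sequences of all lengths. Its burn-in then improves to the previous one (Proposition \ref{prop:repeat}).
\item The inequality of \citet{qiu} is required only at length $T$, and $\overline\omega\ge H^2$.
\end{itemize}
Proposition \ref{prop:false} shows that \eqref{eq:published} can fail if \eqref{eq:nd} is simply dropped. The proofs below do not use the appendix.

\head{Regret of a Single Sampling Step.}
All five sampling steps have the following form, for a fixed sign $\zeta\in\{1,-1\}$ and a prior $p$. In episode $t$, a target $W_t(f)$ is fixed first. It is one of $V_f^*$, $V_f^{\pi,*}$, or $V_f^{*,\nu}$, for a policy that has already been chosen. Next, $f^t$ is drawn from $\Post_t(p,\zeta\gamma W_t)$. Finally, a pair $\sigma^t$ is chosen and executed.

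\begin{lemma}\label{lem:main}
Let $\omega=\omega(4HT,p)$, $\gamma=2\sqrt{\omega T/d}$, and $T\ge4H^2\omega/d$. Suppose that, almost surely,
\begin{equation}\label{eq:hyp}
\zeta W_t(f^t)\le\zeta V_{f^t}^{\sigma^t}\ \text{ for all }t,\qquad
\sum_{t=1}^T\zeta\big(V_{f^t}^{\sigma^t}-V_{f^*}^{\sigma^t}\big)\le\Big[d\sum_{t=1}^T\cE_t(f^t)\Big]^{1/2}+B.
\end{equation}
Then $R=\sum_{t=1}^T\zeta\big(W_t(f^*)-V_{f^*}^{\sigma^t}\big)$ satisfies $\EE[R]\le\sqrt{dT\omega}+B$.
\end{lemma}

\begin{proof}
The condition on $T$ gives $\gamma H\le T$ and $\sqrt{dT\omega}\ge2H\omega$. Since $R\le HT$, we may assume $0<\omega<T$.\footnote{If $\omega=0$, then $p(\cF(\varepsilon))=1$ for every $\varepsilon>0$. By \eqref{eq:value}, each sampled model almost surely has the same values as $f^*$, and the first part of \eqref{eq:hyp} gives $R\le0$.} Put
\[
U_t(f)=\zeta\big(W_t(f)-W_t(f^*)\big),\qquad
\Lambda_t(f)=\sum_{\iota<t}\sum_{h=1}^H\big(L_h^\iota(f)-L_h^\iota(f^*)\big).
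\]
Then $f^t$ has density $e^{\gamma U_t+\Lambda_t}/Z_t$ with respect to $p$, where $Z_t=\int e^{\gamma U_t+\Lambda_t}\,\mathrm dp$. Let $X_t=\cE_t(f^t)-\gamma U_t(f^t)$. By \eqref{eq:hyp} and $\sqrt{dx}\le x/\gamma+\gamma d/4$,
\begin{equation}\label{eq:path}
R\le\sum_{t=1}^T\Big[\zeta\big(V_{f^t}^{\sigma^t}-V_{f^*}^{\sigma^t}\big)-U_t(f^t)\Big]
\le\frac1\gamma\sum_{t=1}^TX_t+\frac{\gamma d}4+B.
\end{equation}
We claim that
\[
\textbf{(a)}\quad\EE\big[Z_te^{X_t}\big]\le1,\qquad\qquad
\textbf{(b)}\quad\EE[\log Z_t]\ge-\omega.
\]
Jensen's inequality turns (a) into $\EE[X_t]+\EE[\log Z_t]\le0$, so (b) gives $\EE[X_t]\le\omega$. The lemma then follows from \eqref{eq:path}, because $\omega T/\gamma+\gamma d/4=\sqrt{dT\omega}$.

\smallskip
\emph{Proof of (a).} Fix $f$, and condition on everything up to and including the choice of $\sigma^\iota$. The $H$ runs are independent, and the mean of a square-root likelihood ratio is $1-D_{\mathrm{He}}^2$. In a POMG, the policy factor cancels from this ratio. Hence
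\[
\EE\prod_{h=1}^He^{L_h^\iota(f)-L_h^\iota(f^*)}
=\prod_{h=1}^H\big(1-\ell_h(f,\sigma^\iota)\big)\le e^{-\sum_h\ell_h(f,\sigma^\iota)}.
\]
Iterating over $\iota<t$ gives, unconditionally, $\EE\,e^{\cE_t(f)+\Lambda_t(f)}\le1$. Now integrate out the draw of $f^t$. The normalizing constant and the optimism term both cancel:
\[
\EE\big[Z_te^{X_t}\big]
=\EE\int Z_t\,e^{\cE_t-\gamma U_t}\,\frac{e^{\gamma U_t+\Lambda_t}}{Z_t}\,\mathrm dp
=\int\EE\,e^{\cE_t(f)+\Lambda_t(f)}\,p(\mathrm df)\le1.
\]

\emph{Proof of (b).} Take $\varepsilon\le1$ with $p(\cF(\varepsilon))>0$, and let $f\in\cF(\varepsilon)$. Each term of $\Lambda_t(f)$ has mean $-1/2$ times an averaged KL divergence, of one transition in a FOMG or of a prefix of $\tau_H$ in a POMG. Thus $\EE\Lambda_t(f)\ge-HT\varepsilon^2/2$. Under any $\sigma$, the KL divergence between the laws of a whole trajectory under $f^*$ and $f$ is at most $H\varepsilon^2$, by the chain rule in a FOMG and by definition in a POMG. Pinsker's inequality gives
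\begin{equation}\label{eq:value}
\sup_\sigma\big|V_f^\sigma-V_{f^*}^\sigma\big|\le H\sqrt{H\varepsilon^2/2}\le H^2\varepsilon.
\end{equation}
Maxima and minima over policies preserve this bound, so $\gamma U_t(f)\ge-\gamma H^2\varepsilon\ge-HT\varepsilon$. Restricting the integral $Z_t$ to $\cF(\varepsilon)$ and applying Jensen's inequality,
\[
\EE[\log Z_t]\ge\log p(\cF(\varepsilon))+\int\EE\big[\gamma U_t(f)+\Lambda_t(f)\big]\,p(\mathrm df\mid\cF(\varepsilon))
\ge\log p(\cF(\varepsilon))-4HT\varepsilon.
\]
As $\omega<T$, only such $\varepsilon$ matter in the infimum defining $\omega$. This proves (b).

\smallskip
The exchanges of integrals are justified because $U_t$ and $\cE_t$ are bounded and $\EE\,e^{\Lambda_t(f)}\le1$. Together with (b), these facts also show, inductively in $t$, that $0<Z_t<\infty$ almost surely.
\end{proof}

\head{Proof of Proposition \ref{prop:sp} and Theorem \ref{thm:sp}.}
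Apply Lemma \ref{lem:main} to each row of the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\toprule
Sampling step & $p$ & $\zeta$ & $W_t(f)$ & $t$-th term of $R$\\
\midrule
Algorithm \ref{alg:max}, main player & $p^0$ & $+1$ & $V_f^*$ & $V_{f^*}^*-V_{f^*}^{\sigma^t}$\\
Algorithm \ref{alg:max}, exploiter & $q^0$ & $-1$ & $V_f^{\pi^t,*}$ & $V_{f^*}^{\sigma^t}-V_{f^*}^{\pi^t,*}$\\
Algorithm \ref{alg:min}, main player & $p^0$ & $-1$ & $V_f^*$ & $V_{f^*}^{\sigma^t}-V_{f^*}^*$\\
Algorithm \ref{alg:min}, exploiter & $q^0$ & $+1$ & $V_f^{*,\nu^t}$ & $V_{f^*}^{*,\nu^t}-V_{f^*}^{\sigma^t}$\\
\bottomrule
\end{tabular}
\end{center}
For a main player, the first part of \eqref{eq:hyp} holds because an NE policy secures the value of the sampled game against every opponent. For an exploiter it holds with equality. The second part is Definition \ref{def:sp}. The two rows of Algorithm $i$ add up to $\Reg_i^{\mathrm{sp}}(T)$, so
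\[
\EE[\Reg_i^{\mathrm{sp}}(T)]\le\sqrt{dT\omega_p}+\sqrt{dT\omega_q}+2B\le\sqrt{2dT(\omega_p+\omega_q)}+2B.
\]
Under \eqref{eq:nd} this is at most $4\sqrt2\sqrt{dHT(\omega_p+\omega_q)}$, and $4\sqrt2<6$. Summing over $i$ gives the theorem. \qed

\head{Proof of Theorem \ref{thm:adv}.}
Use the first row of the table with $\sigma^t=(\pi^t,\nu^t)$, and Definition \ref{def:adv} in place of Definition \ref{def:sp}. Then $R=\Reg^{\mathrm{adv}}(T)$, and Lemma \ref{lem:main} gives the bound $\sqrt{dT\omega_p}+B$. Under \eqref{eq:nd} this is at most $4\sqrt{dHT\omega_p}$. \qed

\begin{remark}[Finite Classes]
Both \eqref{eq:path} and (a) hold for every $\gamma>0$. If $p$ is uniform on a finite class, then $Z_t\ge p(f^*)=1/|\cF|$, and (b) is not needed. By (a) and convexity, $\EE\exp(T^{-1}\sum_tX_t)\le|\cF|$. With $\gamma=2\sqrt{T\log(|\cF|/\delta)/d}$, Markov's inequality gives $R\le\sqrt{dT\log(|\cF|/\delta)}+B$ with probability at least $1-\delta$. This is an analogue for MGs of the bandit bound of \citet{li}.
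\end{remark}

\begin{thebibliography}{99}\itemsep1pt

\bibitem[Agarwal and Zhang(2022)]{agarwal}
A.~Agarwal and T.~Zhang. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. \emph{NeurIPS}, 2022.

\bibitem[Bhattacharya et~al.(2019)]{bpy}
A.~Bhattacharya, D.~Pati, and Y.~Yang. Bayesian fractional posteriors. \emph{Annals of Statistics}, 47(1), 2019.

\bibitem[Blanchard and Fleuret(2007)]{blanchard}
G.~Blanchard and F.~Fleuret. Occam's hammer. \emph{COLT}, 2007.

\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

\bibitem[Dann et~al.(2021)]{dann}
C.~Dann, M.~Mohri, T.~Zhang, and J.~Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. \emph{NeurIPS}, 2021.

\bibitem[Huang et~al.(2022)]{huang}
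B.~Huang, J.~D. Lee, Z.~Wang, and Z.~Yang. Towards general function approximation in zero-sum Markov games. \emph{ICLR}, 2022.

\bibitem[Jin et~al.(2022)]{jin}
C.~Jin, Q.~Liu, and T.~Yu. The power of exploiter: Provable multi-agent RL in large state spaces. \emph{ICML}, 2022.

\bibitem[Li et~al.(2026)]{li}
X.~Li, Q.~Zhao, and Q.~Gu. High-probability regret bounds for feel-good Thompson sampling. arXiv:2610.19513, 2026.

\bibitem[Qiu et~al.(2023)]{qiu}
S.~Qiu, Z.~Dai, H.~Zhong, Z.~Wang, Z.~Yang, and T.~Zhang. Posterior sampling for competitive RL: Function approximation and partial observation. arXiv:2310.19861, 2023.

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10), 1953.

\bibitem[Walker and Hjort(2001)]{walker}
S.~Walker and N.~L. Hjort. On Bayesian consistency. \emph{Journal of the Royal Statistical Society, Series B}, 63(4), 2001.

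\bibitem[Xiong et~al.(2022)]{xiong}
W.~Xiong, H.~Zhong, C.~Shi, C.~Shen, and T.~Zhang. A self-play posterior sampling algorithm for zero-sum Markov games. \emph{ICML}, 2022.

\bibitem[Zhang(2006)]{zhang06}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.

\bibitem[Zhang(2022)]{zhang22}
T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4(2), 2022.

\bibitem[Zhong et~al.(2022)]{zhong}
H.~Zhong, W.~Xiong, S.~Zheng, L.~Wang, Z.~Wang, Z.~Yang, and T.~Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.

\end{thebibliography}

\appendix

\section{The Burn-in Term}

Throughout this appendix $\epsilon=1/\sqrt{HT}$ is fixed. By the \emph{original inequality at length $n$} we mean the inequality of Definition \ref{def:sp} or \ref{def:adv} for all sequences of $n$ admissible pairs, with burn-in $2H\sqrt{dHn}+\epsilon Hn$. We call its left side the \emph{prediction error}. The definition of $d_{\mathrm{GEC}}$ may be read as requiring this inequality for $n=T$ or for all $n$, and we treat both readings.

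\subsection{Improving the Burn-in}

\begin{proposition}\label{prop:repeat}
If the original inequality holds with constant $d$ at length $4H^2T$, then the corresponding GEC condition holds at length $T$ with the same $d$ and with $B=2\sqrt{dHT}+\epsilon HT$.
\end{proposition}

\begin{proof}
Take $T$ admissible pairs with prediction error $S$ and total training error $Q=\sum_t\cE_t(\rho^t)$. Repeat each pair $m=4H^2$ times in a row. The new prediction error is $mS$. Since $\ell_h\le1$, each copy of the $t$-th pair has training error at most $m(\cE_t(\rho^t)+H)$. Therefore
\[
mS\le\sqrt{dm^2(Q+HT)}+2H\sqrt{dHmT}+\epsilon HmT.
\]
Dividing by $m$ gives $S\le\sqrt{dQ}+2\sqrt{dHT}+\epsilon HT$.
\end{proof}

\subsection{The Burn-in Cannot Always Be Absorbed}

\begin{proposition}\label{prop:false}
Under either reading of $d=d_{\mathrm{GEC}}$, there is a FOMG with $\omega_p=\omega_q=1$ and $T\ge\max\{4H^2/d,\,d/H\}$ in which both bounds in \eqref{eq:published} fail.
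\end{proposition}

\begin{proof}
The min-player has a single action, and the max-player has actions $0,1,\dots,2T$. The first action leads to one of two absorbing states. The good state pays a total of $c\in(0,H-1]$ over the remaining steps, and all other rewards are zero. Under $f^*$, action $0$ reaches the good state with probability $1/2$, and the other actions never do. For $k\in[2T]$, the model $f_k$ differs from $f^*$ only in that action $k$ always reaches it. Both priors put mass $1/e$ on $f^*$ and spread the rest evenly over the $f_k$. Then $\cF(\varepsilon)=\{f^*\}$ for all $\varepsilon$, so $\omega_p=\omega_q=1$.

A max-player who draws $f_k$ starts with action $k$ and incurs regret $c/2$, while one who draws $f^*$ starts with action $0$. Until action $k$ is tried, $f_k$ has the same likelihood as $f^*$ and a larger value. At least half of the actions $k\in[2T]$ are untried in every episode. So the main player of Algorithm \ref{alg:max} or \ref{alg:adv} draws some $f_k$ with probability at least
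\[
\frac{(1-1/e)/2}{(1-1/e)/2+1/e}=\frac{e-1}{e+1}>\frac25.
\]
Both expected regrets are thus at least $cT/5$, while both bounds in \eqref{eq:published} are at most $12\sqrt{2dHT}$. It remains to compute $d$. The following arguments apply to both GEC conditions.

\smallskip
\emph{Length $T$ only.} Take $H=100$, $T=10^4$, and $c=99$. No sequence of length $T$ has prediction error above $cT$. The sequence that pairs $f_t$ with action $t$ attains $cT$ with zero training error. Hence $2H\sqrt{dHT}+\sqrt{HT}=cT$, which gives $\sqrt{dHT}=4945$ and $24<d<25$. The conditions on $T$ hold, and
\[
12\sqrt{2dHT}<84{,}000<198{,}000=cT/5.
\]

\emph{All lengths.} Take $H=2$, $\kappa=32/T$, and $c=\epsilon H+\kappa$, with $T$ large. The same sequence forces $4\sqrt{2dT}\ge\kappa T$, so $d\ge32/T$. For an upper bound, consider $n$ admissible pairs, of which $n_k$ pair $f_k$ with action $k$. Only these pairs contribute to the prediction error, which is therefore $c\sum_kn_k\le\epsilon Hn+\kappa\sum_kn_k$. The total training error $Q$ is at least $\frac12\sum_k\binom{n_k}2$, where the factor $\frac12$ allows for either convention for the Hellinger distance between singular laws. By Cauchy--Schwarz,
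\[
\sum_kn_k\le\min\{2T,n\}+\sum_k(n_k-1)_+\le\sqrt{2Tn}+\sqrt{8TQ}.
\]
So the original inequality holds at every length with constant $8T\kappa^2$, and $d\le8192/T$. For large $T$, the conditions on $T$ hold and $12\sqrt{2dHT}<2200$, whereas $cT/5\ge\sqrt{2T}/5$ is unbounded.
\end{proof}

\end{document}
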